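# Local equilibrium equations beyond Survey Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey Propagation (SP) for K-SAT is Belief Propagation (BP) for a problem over three-valued "local equilibrium" configurations, restricted to an invariant subspace of half the dimension. We ask what BP does off that subspace. On every finite formula, the other half of the linearized equations is the bug proliferation matrix, which the cavity method uses to test one-step replica symmetry breaking. An attracting positive SP fixed point attracts BP, and is a local maximum of the Bethe entropy, if the spectral radius of this matrix is below one. It does neither if the radius is above one. Every positive BP fixed point off the subspace carries infinite avalanches of whitening or of unit propagation. For random regular K-SAT with large K, in a range of degrees where the homogeneous SP equation has only the trivial solution, one of these fixed points gives the exact exponential number of local equilibrium configurations and of whitening cores.

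## I. Introduction

Statistical physics, coding theory and probabilistic combinatorics share a tool for counting the solutions of sparse constraint systems: the Bethe approximation, whose stationarity conditions are the BP equations. When the solutions break into clusters, the cavity method replaces BP by SP [2] and predicts the logarithm of the number of clusters, called the complexity.

Braunstein and Zecchina [1] showed that the second method is an instance of the first. They attach to a formula a *local equilibrium condition* (LEC) on configurations in $\{-1,*,1\}^N$, whose solutions are now often called covers. BP for this condition, written on a dual graph and called DBP, reproduces the SP iteration, and its Bethe entropy reproduces the complexity.

This correspondence is an embedding: a DBP message has two free parameters and an SP message has one. Later derivations remove the second parameter by an initial condition or a decoupling assumption [3–5]. The aim of this paper is to find out what that parameter does. Let $\rho$ be the spectral radius of the bug proliferation matrix of an SP fixed point, so that $\rho<1$ is the "type II" stability condition of the cavity method [6, 7]. We prove three statements.

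**(I)** *On any formula, the positive DBP fixed points whose whitening and unit propagation avalanches are finite are exactly the positive SP fixed points with $\rho\le1$.*

**(II)** *At a positive SP fixed point, the DBP Jacobian is the direct sum of the SP Jacobian and the bug proliferation matrix. If the point is linearly attracting for SP, it is a local maximum of the Bethe entropy when $\rho<1$, and it is not one when $\rho>1$.*

**(III)** *For random regular K-SAT with large $K$ and literal degree between $2^{K-1}$ and $2^{K-1}\log K$, the homogeneous SP equation predicts zero complexity. The numbers of LEC solutions and of whitening cores are exponential, and their exact rate is the Bethe entropy of a DBP fixed point that is not an SP fixed point.*

The closest earlier work is that of Ding, Sly and Sun [8]. For regular NAE-SAT near the satisfiability threshold, with the number of stars truncated, they show that the BP fixed point dominating the first moment has the SP symmetry. The idea that this symmetry holds because a changed warning does not percolate is theirs. Statement (I) turns it into an exact criterion on every formula.

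Bartha, Sun and Zhang [9] proved that the type II instability invalidates the one-step prediction for random MAX-NAE-SAT. Statement (II) locates the instability inside ordinary BP. Stable BP fixed points are known to be local maxima of the Bethe entropy [10], but the converse fails in general, and the determinant formula of [11] gives only the parity of the number of ascending directions.

Non-trivial cores are known to exist near the satisfiability threshold [12], and covers have been counted there by the second moment method [8, 13]. At the much lower densities of (III), covers were observed numerically [4], and frozen solutions were studied by the cavity method [14]. The additional fixed points also resemble the supersymmetry-breaking solutions of diluted spin glasses [15].

## II. Survey Propagation, Belief Propagation and local equilibrium

Consider a CNF formula with $N$ variables whose factor graph has $E$ edges. We assume that every clause contains at least three distinct variables and that every literal occurs. The second condition can be reached by removing the clauses that contain pure literals.

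A configuration $s\in\{-1,*,1\}^N$ is an *LEC solution* if two conditions hold:

- Every clause has a true literal or at least two stars.
- Every *frozen* (non-star) variable is *supported*, meaning that it gives the only non-false literal of some clause.

The *whitening* $w(x)$ of a satisfying assignment $x$, also called its core, is obtained by repeatedly turning unsupported variables into stars. It is an LEC solution, and it is constant on each cluster, that is, on each connected component of the solution space [1].

Following [4, 13], we colour an edge $e=(i,a)$ yellow (y) if its literal is false, red (r) if all other edges of $a$ are yellow, and cyan (c) otherwise. LEC solutions are in bijection with the colourings in which every node sees an admissible pattern:

- At a clause, either one edge is r and the rest are y, or no edge is r and at least two are c.
- At a variable, either all edges are c, or the edges of one sign are y and those of the other sign are r or c, with at least one r.

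Let $\ell$ be the literal of $i$ in $a$. Let $S$ be the set of other clauses containing $\ell$, and $O$ the set of clauses containing $\neg\ell$. The BP equations for the colourings are

$$
\begin{aligned}
R_{i\to a}&\propto\prod_{S}(\hat R+\hat C)\prod_{O}\hat Y,\\
C_{i\to a}&\propto\Big[\prod_{S}(\hat R+\hat C)-\prod_S\hat C\Big]\prod_{O}\hat Y+\prod_{S\cup O}\hat C,\\
Y_{i\to a}&\propto\Big[\prod_{O}(\hat R+\hat C)-\prod_O\hat C\Big]\prod_{S}\hat Y,
\end{aligned}\tag{1}
$$

and, with $j,l$ ranging over $a\setminus i$,

$$
\begin{aligned}
\hat R_{a\to i}&\propto\prod_jY_j,\\
\hat C_{a\to i}&\propto\prod_j(Y_j+C_j)-\prod_jY_j,\\
\hat Y_{a\to i}&\propto\prod_j(Y_j+C_j)-\prod_jY_j+\sum_j(R_j-C_j)\prod_{l\ne j}Y_l .
\end{aligned}\tag{2}
$$

These are the DBP equations. The messages of [1] are distributions on tuples, but the constraint of $i$ sees a tuple only through its own entry and through whether all other entries are false. Summing accordingly gives (1) and (2), since a clause assigns the same weight to a star and to a true literal on a cyan edge.

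The subspace $R=C$, $\hat Y=\hat C$ is invariant. Put

$$
\eta=\frac{\hat R}{\hat R+\hat C},\qquad \theta=\frac{\eta}{1-\eta},\qquad p=\frac{Y}{Y+C},\qquad \Theta_\ell=\prod_{b\ni\ell}(1+\theta_{b\to i})-1 .
$$

On this subspace the equations become the SP equations

$$
\eta_{a\to i}=\prod_{j\in a\setminus i}p_{j\to a},\qquad
\frac{p_{i\to a}}{1-p_{i\to a}}=\frac{\Theta_{\neg\ell}}{\prod_{b\in S}(1+\theta_{b\to i})}.\tag{3}
$$

A fixed point is *positive* if all components of its messages are positive. It then defines consistent laws $b_i,b_a,b_e$ on admissible patterns and on edge colours, and these form a stationary point of the Bethe entropy [16]

$$
\mathcal S=\sum_iH(b_i)+\sum_aH(b_a)-\sum_eH(b_e).
$$

At an SP fixed point, $\mathcal S$ equals the complexity $\Sigma$ [1].

The *bug proliferation matrix* of a positive SP fixed point is indexed by edges. If $j\in a\setminus i$ has literal $\ell$ in $a$, and $b$ contains $\neg\ell$, set

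$$
\mathcal B_{(a,i),(b,j)}=\theta_{a\to i}/\Theta_{\neg\ell}.\tag{4}
$$

All other entries are zero. Conjugation by the diagonal matrix with entries $1-\eta$ gives the transfer elements of [7, Eq. (32)]. We write $\rho$ for the spectral radius of $\mathcal B$.

## III. Dual BP equations off the SP subspace

A positive DBP fixed point defines a Markov random colouring of the universal covering tree of the factor graph, with local laws $b_i$ and $b_a$. Cut this tree at $e=(i,a)$ and keep the branch containing $i$. There are two elementary ways to disturb the branch.

If $e$ is red, withdraw the support of $a$ and whiten. Let $\mathcal W_e$ be the set of variables that become stars. If $e$ is cyan, make its literal true and run unit propagation. Let $\mathcal U_e$ be the set of stars that become frozen. We call these sets the *avalanches* of $e$.

**Theorem 1.** *At every positive DBP fixed point, for every edge $e=(i,a)$ and every finite set $X$,*

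$$
R_{i\to a}\,\mathbb P(\mathcal W_e=X\mid e\text{ red})=C_{i\to a}\,\mathbb P(\mathcal U_e=X\mid e\text{ cyan}).\tag{5}
$$

*All avalanches are almost surely finite if and only if the fixed point is an SP fixed point with $\rho\le1$.*

*Proof.* Write $P_{i\to a}(X)$ for either side of (5). For the branch through a clause $b$ containing $i$, define $\hat P_{b\to i}(X)$ in the corresponding way:

- For whitening, it is $\hat Y_{b\to i}$ times the probability, given a yellow edge, that whitening $i$ whitens exactly $X$ in that branch.
- For unit propagation, it is $\hat C_{b\to i}$ times the probability, given a cyan edge, that falsifying the literal of $i$ freezes exactly $X$.

In both cases, nothing happens at $i$ exactly when another clause of $S$ supports it. Otherwise the avalanche contains $i$ and continues through the clauses of $O$. It passes through a clause only if exactly one of the other edges is not yellow. Both cases therefore obey the same recursion, with the normalizations of (1) and (2):

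$$
P_{i\to a}(\emptyset)\propto\Big[\prod_S(\hat R+\hat C)-\prod_S\hat C\Big]\prod_O\hat Y,\qquad
P_{i\to a}\Big(\{i\}\cup\bigcup_{b\in O}X_b\Big)\propto\prod_S\hat C\prod_{b\in O}\hat P_{b\to i}(X_b),
$$

$$
\hat P_{b\to i}(X)\propto G\,\mathbf 1\{X=\emptyset\}+\sum_{j\in b\setminus i}P_{j\to b}(X)\prod_{l\in b\setminus\{i,j\}}Y_{l\to b}.
$$

Here $X_b$ lies in the branch of $b$, and $G$ is the weight of the patterns with at least two cyan edges in $b\setminus i$. Induction on $|X|$ gives (5).

If all avalanches are almost surely finite, summing (5) over $X$ gives $R=C$. Then (2) gives $\hat Y=\hat C$, so the point is an SP fixed point.

Conversely, at an SP fixed point (5) shows that the two avalanches have the same probability of being finite. Whitening is a multitype branching process whose individuals are the yellow edges through which it enters clauses. Suppose it enters $a$ from $i$, and let $j\in a\setminus i$ have literal $\ell$. The edge $(j,a)$ is red with probability $\theta_{a\to i}(1-p_{j\to a})/p_{j\to a}$. Given this, $a$ is the only support of $j$ with probability $\prod_{b\ni\ell,\,b\ne a}(1+\theta_{b\to j})^{-1}$. By (3), the product of the two is $\theta_{a\to i}/\Theta_{\neg\ell}$, so the mean matrix is $\mathcal B$. Since $G>0$, every individual can be childless, and extinction is certain exactly when $\rho\le1$. ∎

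In particular, $C/R$ is the ratio of the extinction probabilities of whitening and of unit propagation. The second parameter of a DBP message measures the difference between these two responses.

## IV. Entropy and stability

**Theorem 2.** *Consider a positive SP fixed point, and let $J$ be the Jacobian of the SP iteration there.*

*(a) The Jacobian of the DBP iteration is similar to $J\oplus\mathcal B$.*

*(b) Suppose that $J$ has no real eigenvalue in $[1,\infty)$. If $\rho<1$, the point is a strict local maximum of $\mathcal S$. If $\rho>1$, it is not a local maximum.*

### A. The linearized equations

Let $\mathcal H$ be the direct sum over edges of the spaces of centred functions of the colour $\sigma_e$, with the inner products of $L^2(b_e)$. It has dimension $2E$. Define self-adjoint operators $T_v$ and $T_c$ on $\mathcal H$ by

$$
(Tu)_e=\sum_{e'\ne e}\mathbb E[u_{e'}\mid\sigma_e].
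$$

The sum runs over the edges at the variable of $e$ for $T_v$, and over those at the clause of $e$ for $T_c$. A relative perturbation $u$ of the incoming messages of a node produces the relative perturbation $Tu$ of its outgoing messages. The DBP Jacobian is thus $T_cT_v$.

At an SP fixed point the local laws are simple. Under $b_a$, the edges are independently yellow with probabilities $p$, conditioned on not all being yellow. Under $b_i$, they are independently red with probabilities $\eta$, conditioned on no two red edges having opposite signs. Write $b_e=(r_e,y_e,c_e)$, so that $r_e/c_e=\theta_e$ and $y_e/c_e=p_e/(1-p_e)$. Set

$$
\kappa_a=\frac{\prod_{j\in a}p_{j\to a}}{1-\prod_{j\in a}p_{j\to a}},\qquad
z_i=\frac1{1+\Theta_\ell+\Theta_{\neg\ell}},\qquad
\gamma_i=z_i\Theta_\ell\Theta_{\neg\ell}.
$$

Here $z_i$ is the probability that $i$ is a star. For $e=(i,a)$ with literal $\ell$, we have $y_e=z_i\Theta_{\neg\ell}$ and $r_ey_e/c_e=\kappa_a$. Consequently

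$$
\sum_{a\ni\ell}\kappa_a=z_i\Theta_{\neg\ell}\sum_{a\ni\ell}\theta_{a\to i}\le\gamma_i,\tag{6}
$$

with equality only if $\ell$ occurs once.

Let $\mathcal H_r$ and $\mathcal H_y$ be spanned by the centred indicators of red and of yellow. These are the directions tangent to the SP subspace. Let $\mathcal H_f$ and $\mathcal H_g$ be spanned by

$$
f_e=\mathbf 1_{\rm y}-\frac{y_e}{c_e}\mathbf 1_{\rm c},\qquad g_e=\mathbf 1_{\rm r}-\frac{r_e}{c_e}\mathbf 1_{\rm c}.
$$

Then $\mathcal H=\mathcal H_r\oplus\mathcal H_g=\mathcal H_y\oplus\mathcal H_f$. Moreover $\mathcal H_r\perp\mathcal H_f$, $\mathcal H_y\perp\mathcal H_g$, and $\langle f_e,g_e\rangle=\kappa_a$.

At a clause, the law of the set of other yellow edges is the same whether $e$ is y or c. Hence $T_c\mathcal H_y\subset\mathcal H_r$. Given that $e$ is y, another edge $e'$ has odds $y_{e'}:c_{e'}$ of being y against c. So $\mathbb E[f_{e'}\mid\sigma_e]$ is $0$ at y and $1$ at r. Being centred, it equals $g_e$.

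At a variable, the law of the set of other red edges is the same whether $e$ is r or c. Hence $T_v\mathcal H_r\subset\mathcal H_y$. If $e'$ has the same sign as $e$, then $\mathbb E[g_{e'}\mid\sigma_e]=0$. If $e'=(i,b)$ has the opposite sign, this conditional expectation vanishes at r, and $\mathbb E[g_{e'}\mathbf 1_{\rm c}(\sigma_e)]=-\theta_{e'}z_i$. It therefore equals $(\kappa_b/\gamma_i)f_e$.

Thus $T_c:\mathcal H_f\to\mathcal H_g$ and $T_v:\mathcal H_g\to\mathcal H_f$ have the matrices

$$
(Av)_{a,\ell}=\sum_{\ell'\in a\setminus\ell}v_{a,\ell'},\qquad
(Bu)_{a,\ell}=\frac1{\gamma_i}\sum_{b\ni\neg\ell}\kappa_b\,u_{b,\neg\ell}.\tag{7}
$$

The Jacobian preserves $\mathcal H_r$, where it is $J$, and $\mathcal H_g$, where it is $AB$. Since $\kappa_b/\gamma_i=\theta_{b\to i}/\Theta_{\neg\ell}$, conjugating $AB$ by $\operatorname{diag}(\theta)$ gives $\mathcal B$. This proves (a).

### B. The Hessian

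Let $I_v$ map $u\in\mathcal H$ to the family of functions $\sum_{e\ni i}u_e$ in $\bigoplus_iL^2(b_i)$, and define $I_c$ likewise for clauses. Then $I^*I=1+T$ in both cases. Take centred relative perturbations $h_v,h_c,h_e$ of the three kinds of beliefs. The second derivative of $\mathcal S$ is $-Q$, where

$$
Q=|h_v|^2+|h_c|^2-|h_e|^2,\qquad\text{subject to}\quad I_v^*h_v=h_e=I_c^*h_c .
$$

These $4E$ constraints are independent because $I_c$ is injective. To see the injectivity, compare the all-cyan clause pattern first with the patterns having one yellow edge, and then with those having a red edge.

Adding the multiplier terms $-2\langle u,I_v^*h_v-h_e\rangle-2\langle v,I_c^*h_c-h_e\rangle$ and completing squares gives

$$
|h_v-I_vu|^2+|h_c-I_cv|^2-|h_e-u-v|^2-\mathcal K(u,v),
$$

$$
\mathcal K(u,v)=\langle u,T_vu\rangle+\langle v,T_cv\rangle-2\langle u,v\rangle .
$$

Write $n_\pm$ for the numbers of positive and negative directions of a form. Multipliers for $4E$ independent constraints add $4E$ directions of each sign and preserve the nullity. Hence $Q$ and $\mathcal K$ have the same nullity, and $n_-(Q)=n_+(\mathcal K)-2E$.

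By the orthogonality relations above, $\mathcal K$ is the direct sum of a form $\mathcal K_1$ on $\mathcal H_r\times\mathcal H_y$ and a form $\mathcal K_2$ on $\mathcal H_g\times\mathcal H_f$. So

$$
n_-(Q)=\big(n_+(\mathcal K_1)-E\big)+\big(n_+(\mathcal K_2)-E\big).\tag{8}
$$

Replace $T_v,T_c$ by $tT_v,tT_c$ for $0\le t\le1$. At $t=0$, both forms are nondegenerate with signature $(E,E)$. For $t>0$, $\mathcal K_1$ is degenerate exactly when $t^{-2}$ is an eigenvalue of $J$, and $\mathcal K_2$ exactly when it is an eigenvalue of $\mathcal B$.

Under the hypothesis of (b), $\mathcal K_1$ is therefore nondegenerate with $n_+(\mathcal K_1)=E$. If $\rho<1$, the same holds for $\mathcal K_2$, and $Q$ is positive definite.

If $\rho>1$, this homotopy is not enough, because successive eigenvalue crossings can cancel. Appendix A proves directly that $n_+(\mathcal K_2)\ge E+1$. Then (8) gives $n_-(Q)\ge1$, which completes the proof of (b). ∎

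Vontobel [17] showed that $\max\mathcal S=\limsup_n n^{-1}\log\mathbb EZ_n$, where $Z_n$ counts the admissible colourings of a uniformly random $n$-fold lift of the factor graph. For an attracting SP fixed point with $\rho>1$, this growth rate is therefore strictly larger than $\Sigma$.

## V. Random regular formulas

Give every literal $d$ occurrences, and match the $2dN$ occurrences uniformly at random to the slots of $\alpha N$ clauses of size $K$, where $\alpha=2d/K$. Condition on no clause repeating a variable. This event has probability bounded away from zero as $N\to\infty$.

Call messages *homogeneous* if they are the same on all edges. With $\omega=\hat C/\hat Y$, the homogeneous fixed point equations are

$$
\eta=p^{K-1},\qquad \frac p{1-p}=\frac{\omega\,((1+\theta)^d-1)}{(1+\theta)^{d-1}-1+\omega^d},\tag{9}
$$

$$
1-\omega=\beta\,(1-\omega^d),\qquad \beta=\frac{(K-1)\theta}{(1+\theta)^d-1}.\tag{10}
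$$

SP is the root $\omega=1$ of (10). There $\rho=\beta d$, and the second positive root crosses the first exactly at $\rho=1$.

**Theorem 3.** *There is $K_0$ such that the following holds for $K\ge K_0$ and $2^{K-1}\le d\le2^{K-1}\log K$.*

*(a) The only homogeneous SP fixed point with $\eta<1$ is $\eta=0$, whose complexity is zero.*

*(b) There is a positive homogeneous DBP fixed point with $\omega<1$ whose Bethe entropy $Ns^*$ satisfies $s^*>1/5$.*

*(c) With probability tending to one as $N\to\infty$, both the number of LEC solutions and the number of distinct whitenings of satisfying assignments are $e^{Ns^*+o(N)}$.*

Appendix B identifies $s^*$ as the exponent of the first moment, and proves (a), (b) and the upper bound in (c). Appendix C proves the matching lower bound for LEC solutions. Appendix D extends these solutions to satisfying assignments.

The same phenomenon is visible numerically at small $K$. For $K=3$ and $d=4$, Eqs. (9) and (10) have no non-trivial SP solution, but they have the solution $\theta\approx0.30$, $\omega\approx0.83$, with entropy about $0.06$ per variable. We do not prove (c) for these values.

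## VI. Discussion and Conclusions

BP for the local equilibrium condition contains SP together with its type II stability test. The two iterations agree when started on the SP subspace, as shown in [1]. Near a positive SP fixed point, that subspace attracts when $\rho<1$ and has a repelling direction when $\rho>1$. For random 3-SAT, the cavity method places the type II instability at density $4.15$ [6, 7]. If that prediction is right, it is also where the two iterations separate.

The fixed points off the subspace describe local equilibrium configurations that respond to a local change with an infinite avalanche. Theorem 3 shows that such configurations can dominate the count and can be cores of actual clusters. In that regime DBP counts them correctly and homogeneous SP does not see them.

Some cases remain open. Theorems 1 and 2 assume positive messages, and Theorem 2(b) does not decide the case $\rho=1$. Theorem 3(a) concerns homogeneous messages, which are the ones the cavity method uses on regular formulas. We have not classified the inhomogeneous SP fixed points of a given instance, nor extended Theorem 3 to Poisson degrees.

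## Appendix A: Proof of the instability

Assume $\rho>1$. In the inner product with weights $\kappa$,

$$
\mathcal K_2(u,v)=\langle u,Bu\rangle+\langle v,Av\rangle-2\langle u,v\rangle .
$$

**Reduction to literals.** Let $\Lambda$ be the $2N$-dimensional space of functions that are constant on the edges of each literal. The operator $B$ vanishes on $\Lambda^\perp$, and it is invertible on $\Lambda$ with signature $(N,N)$.

The components of $u$ in $\Lambda^\perp$ are multipliers that force $v\in\Lambda$, and they contribute $E-2N$ positive directions. Completing the square in $u\in\Lambda$ contributes $N$ more. Hence $n_+(\mathcal K_2)=E-N+n_+(F)$, where for $\xi\in\Lambda$

$$
F(\xi)=\langle\xi,A\xi\rangle-\langle\xi,B^{-1}\xi\rangle=\sum_a\kappa_a\sum_{\ell\ne\ell'\in a}\xi_\ell\xi_{\ell'}-2\sum_i\gamma_i\xi_\ell\xi_{\neg\ell}.
$$

The inner sum is over ordered pairs, and $\ell,\neg\ell$ in the last sum are the two literals of $i$.

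Whenever (6) is strict, add a dummy clause containing only $\ell$, with the weight needed to make (6) an equality. Including these clauses from now on,

$$
F(\xi)=\sum_a\kappa_a\Big(\sum_{\ell\in a}\xi_\ell\Big)^2-\sum_i\gamma_i(\xi_\ell+\xi_{\neg\ell})^2.\tag{A1}
$$

We must show that $n_+(F)\ge N+1$.

**A random tree.** Start from a clause $a$, with one leg for each of its literals. Attach the leg $\ell$ to a clause $b\ni\neg\ell$ chosen with probability $\kappa_b/\gamma_i$, and label this link $i$. Continue independently from the other legs of $b$. Write $\mathbb E_a$ for the law of this tree.

Write $\mathbb E_i$ for the law of the tree grown independently on both sides of a link $i$. Since $\kappa_a\kappa_b/\gamma_i$ is symmetric, every function $\Phi$ of a tree with a marked directed link satisfies the mass transport identity (compare [18])

$$
\sum_a\kappa_a\,\mathbb E_a\sum_{\text{legs of the root}}\Phi=\sum_i\gamma_i\,\mathbb E_i\sum_{\text{two directions}}\Phi.\tag{A2}
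$$

Let $W$ be the indicator that the tree is infinite, and put $w_a=\mathbb E_aW$ and $w_i=\mathbb E_iW$. For each literal $\ell$ of $i$,

$$
\sum_{a\ni\ell}\kappa_aw_a=\gamma_iw_i.\tag{A3}
$$

**Lemma A.** $\ \sum_a\kappa_aw_a^2<\sum_i\gamma_iw_i^2$.

*Proof.* The argument is an $L^2$ version of the monotonicity behind Bowen's $f$-invariant [19]. For a σ-field $\mathcal G$, put $V(\mathcal G)=\mathbb E(\mathbb E[W\mid\mathcal G]^2)$. If $\mathcal G_1,\dots,\mathcal G_m$ contain $\mathcal G$ and are independent given $\mathcal G$, the differences $\mathbb E[W\mid\mathcal G_j]-\mathbb E[W\mid\mathcal G]$ are orthogonal. Bessel's inequality gives

$$
V\Big(\bigvee_j\mathcal G_j\Big)-V(\mathcal G)\ge\sum_j\big(V(\mathcal G_j)-V(\mathcal G)\big).\tag{A4}
$$

Let $\mathcal G_a^n$ record the tree up to distance $n$ from the clause $a$. For a link $i$ with ends $a,b$, let $\mathcal G_i^0$ record only its label, and put $\mathcal G_i^{n+1}=\mathcal G_a^n\vee\mathcal G_b^n$.

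The fields $\mathcal G_i^{n+1}$ of the links at $a$ generate $\mathcal G_a^{n+1}$ and are independent given $\mathcal G_a^n$. Also, $\mathcal G_a^n$ and $\mathcal G_b^n$ are independent given $\mathcal G_i^n$. Applying (A4), then (A2), then (A4) again,

$$
\begin{aligned}
\sum_a\kappa_a\big[V(\mathcal G_a^{n+1})-V(\mathcal G_a^n)\big]
&\ge\sum_i\gamma_i\big[2V(\mathcal G_i^{n+1})-V(\mathcal G_a^n)-V(\mathcal G_b^n)\big]\\
&\ge\sum_i\gamma_i\big[V(\mathcal G_i^{n+1})-V(\mathcal G_i^n)\big].
\end{aligned}
$$

Thus $\sum_a\kappa_aV(\mathcal G^n_a)-\sum_i\gamma_iV(\mathcal G_i^n)$ is nondecreasing in $n$. Comparing $n=0$ with the martingale limit gives

$$
\sum_a\kappa_aw_a^2-\sum_i\gamma_iw_i^2\le\sum_a\kappa_aw_a-\sum_i\gamma_iw_i .
$$

Let $\nu$ be the number of legs of the root that lead to infinite branches. By (A2), the links with exactly one infinite side have total weight $\sum_a\kappa_a\mathbb P_a(\nu=1)$. Those with two infinite sides have weight $\frac12\sum_a\kappa_a\mathbb E_a[\nu;\nu\ge2]$. The right side above is therefore

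$$
\sum_a\kappa_a\mathbb E_a[1-\nu/2;\ \nu\ge2].
$$

It remains to show that $\nu\ge3$ has positive probability for some root. The legs form a branching process whose mean matrix $M$ is $BA$ restricted to $\Lambda$, with spectral radius $\rho$. Choose an irreducible class $\mathcal C$ of literals with radius above one. The class $\neg\mathcal C$ has the same radius, because $\gamma_\ell M_{\ell,\ell'}=\gamma_{\ell'}M_{\neg\ell',\neg\ell}$, where $\gamma_\ell$ is the weight of the variable of $\ell$. Every leg in either class leads to an infinite branch with positive probability.

Some row of $M$ restricted to $\mathcal C$ has sum above one. Hence some clause contains a literal of $\neg\mathcal C$ and two other literals of $\mathcal C$. At that clause, $\nu\ge3$ has positive probability. ∎

**A positive subspace.** Consider the $(N+1)$-dimensional space of vectors $\xi$ such that, for some real $\tau$, $\xi_\ell+\xi_{\neg\ell}=\tau w_i$ for all $i$. Insert the inequality $x^2\ge2\tau w_ax-\tau^2w_a^2$ into (A1) and use (A3). This gives

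$$
F(\xi)\ge\tau^2\Big(\sum_i\gamma_iw_i^2-\sum_a\kappa_aw_a^2\Big),
$$

which is positive if $\tau\ne0$.

If $\tau=0$ and $F(\xi)=0$, then $\xi$ sums to zero on every clause. The dummy clauses confine its support to variables with one occurrence of each sign. Every clause that meets the support meets it at least twice, so a nonzero $\xi$ gives a cycle of such variables.

For such a variable $i$, with clauses $a$ and $b$, Eq. (3) gives $p_{i\to a}=\eta_{b\to i}$. Since clauses have at least three variables, $\eta$ would decrease strictly around the cycle. This is impossible, so $F$ is positive definite on the subspace. ∎

## Appendix B: Computation of the entropy

In the remaining appendices, $\lambda=d/2^{K-1}\in[1,\log K]$ and $\varepsilon=2^{-K}$. The symbol $\tilde O$ hides factors polynomial in $K$. Asymptotic estimates that do not involve $N$ refer to $K\to\infty$, uniformly in $d$.

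**The SP equation.** For $\omega=1$, Eq. (9) gives $p=p_0(\eta)=(1-q)/(2-\eta-q)$, where $q=(1-\eta)^d$. We claim that

$$
p_0(\eta)^{K-1}<\eta\qquad(0<\eta<1),\tag{B1}
$$

which proves Theorem 3(a).

First, $p_0\le1/(2-\eta)$. The log-concave function $\eta(2-\eta)^{K-1}$ exceeds $1$ at $2^{2-K}$ and equals $1$ at $1$. So (B1) holds for $\eta\ge2^{2-K}$.

For smaller $\eta$, put $\mu=d\eta<2\lambda$. We need $\lambda(2p_0)^{K-1}<\mu$. For $\mu\le1/8$ this follows from $p_0\le2\mu$. Otherwise use $2p_0\le(1-q/2)/(1-\eta)$, which reduces the claim to

$$
\log(\lambda/\mu)<(1/2-o(1))Ke^{-\mu}.
$$

This is clear for $\mu\le1$ and for $\mu\ge\lambda$. In between, $\log(\lambda/\mu)\le\log K-\mu\le Ke^{-\mu}/e$.

**The first moment.** We count admissible colourings in the unconditioned matching model. Fix the empirical laws $b_v$ and $b_c$ of the patterns at variables and at clauses, with a common slot-averaged marginal $\pi=(r,y,c)$. The expected number of such colourings is $n_vn_c/n_e$, where $n_v,n_c,n_e$ are the multinomial coefficients of $b_v,b_c,\pi$. It equals $e^{Ns+O(\log N)}$, with

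$$
s=H(b_v)+\alpha H(b_c)-2dH(\pi).
$$

Let $s^*$ be the maximum of $s$. There are polynomially many empirical laws, so Markov's inequality gives the upper bound in Theorem 3(c).

Let $\varphi=2y$ be the fraction of frozen variables and $L=2dr\ge\varphi$ the mean number of red edges per variable. Identify a clause pattern with its set of yellow slots. With $h$ the binary entropy and $D$ the relative entropy,

$$
s=H(\text{value})-\alpha D\big(b_c\,\|\,\mathrm{Ber}(y)^{\otimes K}\big)-\Omega,\tag{B2}
$$

where "value" is the value of a random variable of the formula, and

$$
\Omega=2d(1-y)\,h\Big(\frac r{1-y}\Big)-H(\text{red set}\mid\text{value}).
$$

Subadditivity and concavity of entropy give $\Omega\ge0$.

For a lower bound on $s^*$, take $\varphi=1$ and a uniform sign. Let the true edges be independently red with probability $\lambda/d$, conditioned on at least one being red. Give mass $r$ to each clause pattern with a red slot. Give each other admissible pattern the mass $\varepsilon(1+t_0+t_1\#\mathrm y)$, with $t_0,t_1=\tilde O(\varepsilon)$ chosen so that the total mass is $1$ and $y=1/2$. Writing $\psi=L\log(L/\lambda)-L+\lambda$, we find

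$$
\alpha D=\psi+o(1),\qquad \Omega=-\log(1-e^{-\lambda})-\psi+o(1).
$$

Hence $s^*\ge\log(2(1-e^{-\lambda}))-o(1)>1/5$.

To locate a maximizer, test the divergence in (B2) on the event that exactly one slot is not yellow. With $L_0=\lambda(2-\varphi)\varphi^{K-1}$, this gives $\alpha D\ge L\log(L/eL_0)$. Also $H(\text{value})\le\varphi\log(2e/\varphi)\le L\log(2e/\varphi)$. So $s>0$ forces

$$
\varphi\le L<30\lambda\varphi^{K-2}.\tag{B3}
$$

In particular $\varphi=1-o(1)$, $\lambda\varphi^{K-1}>1/31$ and $L\le30\log K$.

**The fixed point.** By (B3), the maximizing $\pi$ lies in the interior of the triangle of marginals of clause patterns. So $b_c$, which maximizes entropy given $\pi$, has full support, and its entropy is smooth in $\pi$. The law $b_v$ also has full support. Otherwise, mixing in the uniform law on admissible patterns with weight $t$ would gain order $t\log(1/t)$ at a cost $O(t)$.

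The Lagrange conditions now say that $b_v$ and $b_c$ are the beliefs of a positive homogeneous DBP fixed point.

Under $b_v$, the true edges of a frozen variable are independently red with probability $\eta$, conditioned on at least one being red. Thus $d\eta\le L/\varphi=O(\log K)$. Under $b_c$, given that there is no red slot, the slots are independently yellow with probability $p$, conditioned on at least two being cyan. Since $p^{K-1}=\eta$ and $r$ are $\tilde O(\varepsilon)$, it follows that $p=y+\tilde O(\varepsilon)$. Therefore

$$
\mu:=d\eta=\lambda(2p)^{K-1}\in[1/32,\ \lambda+o(1)].\tag{B4}
$$

In particular $(1+\theta)^{d-1}\le d$, so the right side of the second equation in (9) is nonincreasing in $\omega\ge1$. If $\omega\ge1$, then $p\le p_0(\eta)$, contradicting (B1). Hence $\omega<1$, which proves Theorem 3(b).

## Appendix C: The second moment

Round the maximizing laws by $O(1/N)$ so that the pattern counts are integers and the colour totals agree. This is possible because the colour counts of clause patterns have differences that generate all integer vectors of sum zero. Let $Z$ count the colourings with these empirical laws, so that $\mathbb EZ=e^{Ns^*+O(\log N)}$.

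A pair of colourings gives couplings $\nu_v$ of $b_v$ with itself and $\nu_c$ of $b_c$ with itself. They have a common slot-averaged marginal $\varrho$, which couples $\pi$ with itself. Let $D_v,D_c,D_e$ be the divergences of $\nu_v,\nu_c,\varrho$ from the product couplings. The exponential rate of the contribution to $\mathbb EZ^2/(\mathbb EZ)^2$ is

$$
-(D_v+\alpha D_c-2dD_e).
$$

Put $f=\varrho/(\pi\otimes\pi)$ and $\Delta=\varrho-\pi\otimes\pi$. Fix $\delta\in(0,1/2)$ with $h(\delta)+\delta\log2<1/10$.

If $f_{\rm yy}>2-\delta$, the two configurations differ in at most $\delta N$ variables. The formula and the configuration determine the colouring, so there are at most $Ze^{N/10}$ such pairs. Since $s^*>1/5$, they are negligible.

**Lemma C.** *There is $c_0>0$, depending only on $\delta$, such that for large $K$ and $f_{\rm yy}\le2-\delta$,*

$$
2dD_e-\alpha D_c\le(1-c_0)D_v .
$$

*Proof.* Put $\tau=|\Delta_{\rm yy}|+(|\Delta_{\rm ry}|+|\Delta_{\rm yr}|+|\Delta_{\rm rr}|)/r$, which is at most $4$. The margins of $\Delta$ vanish, so every entry of $f$ except $f_{\rm rr}$ is $1+O(\tau)$.

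For laws $\nu,\nu'$ and a function $n$, Cauchy–Schwarz and the Hellinger bound give

$$
|\mathbb E_\nu n-\mathbb E_{\nu'}n|^2\le2(\mathbb E_\nu n^2+\mathbb E_{\nu'}n^2)\,D(\nu\|\nu').
$$

Apply this at a variable to the fraction of yy slots and to the numbers of ry, yr and rr slots. The last three are bounded by the number of red slots in one of the two copies, whose second moment is $O(\log^2K)$. Hence

$$
\tau^2=\tilde O(D_v).\tag{C1}
$$

*The clause.* Let $I=\mathbb E_{b_c\otimes b_c}\prod_{j=1}^Kf(\sigma_j,\sigma_j')$. This is a polynomial in $\Delta$ with constant term $1$ and no linear term. Put $m=p\delta_{\rm y}+(1-p)\delta_{\rm c}$.

The law $b_c$ is $(1+\tilde O(\varepsilon))m^{\otimes K}$ plus signed point masses of size $\tilde O(\varepsilon)$ at the $2K+1$ patterns with at most one non-yellow slot. The mass at each pattern with a red slot is $r$. Thus $I$ is a sum of products of $K$ affine functions of $\Delta$, each of the form $f(m_1,m_2)=\sum m_1(\sigma)m_2(\sigma')f(\sigma,\sigma')$.

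The function $m/\pi-1$ equals $-1$ at r and is $\tilde O(\varepsilon)$ elsewhere. Therefore $f(m,m)$, $f(m,\delta_{\rm y})$ and $f(m,\delta_{\rm c})$ are $1+\tilde O(\varepsilon\tau)$, and $f(m,\delta_{\rm r})=1+O(\tau)$. The same holds with the arguments reversed.

We now bound the part of degree at least two in each product.

- A product involving $m^{\otimes K}$ contributes $\tilde O(\varepsilon^2\tau^2)$.
- A product from two point masses has coefficient $\tilde O(\varepsilon^2)$ and at least $K-2$ factors equal to $f_{\rm yy}$. Unless both patterns are red at the same slot, it contributes $\tilde O(\varepsilon^2(2-\delta)^K\tau^2)$.
- The remaining terms sum to $K(r^2+\Delta_{\rm rr})g$, where $g=f_{\rm yy}^{K-1}$.

Since $\alpha=\tilde O(1/\varepsilon)$, these bounds and (C1) give

$$
I=1+K\Delta_{\rm rr}(g-1)+o(1)D_v/\alpha.\tag{C2}
$$

Use the variational inequality $D_c\ge\mathbb E_{\nu_c}\log\Psi-\mathbb E_{b_c\otimes b_c}\Psi+1$. If $g\le1$, take $\Psi=\prod_jf(\sigma_j,\sigma_j')$. If $g>1$, take the same function divided by $g$ on the event that both patterns are red at the same slot. In the second case,

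$$
\mathbb E_{\nu_c}\log\Psi=KD_e-K\varrho_{\rm rr}\log g,\qquad \mathbb E_{b_c\otimes b_c}\Psi=I-K\varrho_{\rm rr}(g-1).
$$

Using (C2) and $\log g\le g-1$, both cases give

$$
2dD_e-\alpha D_c\le2d\,t\,\Delta_{\rm rr}+o(1)D_v,\tag{C3}
$$

where $t=g-1$ for $g\le1$ and $t=\log g$ for $g>1$. In either case $|t|=O(K\tau)$ and $e^t\le(2-\delta)^K$.

*The variable.* Let $n$ count the rr slots at a variable. Choose $c_1>0$ with $(2-\delta)^{1+c_1}\le2-\delta/2$, and put $t'=(1+c_1)t$. With expectations under $b_v\otimes b_v$, the variational inequality gives

$$
2d\,t'\Delta_{\rm rr}\le D_v+\mathbb E[e^{t'n}-1-t'n]\le D_v+\tfrac12t'^2\,\mathbb E[n^2e^{n\max(t',0)}].
$$

By (B4), $\mathbb P(n=j)=O((d\eta^2)^j/j!)$ for $j\ge1$. Moreover $d\eta^2e^{\max(t',0)}=\tilde O((1-\delta/4)^K)$. The last expectation is therefore exponentially small in $K$, and (C1) shows that the last term is $o(1)D_v$. Dividing by $1+c_1$ and inserting the result in (C3) proves the lemma. ∎

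**The limiting variance.** Data processing gives $D_e\le D_v$. With Lemma C, this bounds $D_v+\alpha D_c-2dD_e$ below by a positive multiple of $D_v+D_c$. By Pinsker's inequality and Stirling's formula, pair laws farther than $T/\sqrt N$ from the product contribute an amount that tends to zero as $T\to\infty$, uniformly in large $N$.

We have exactly

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_\varrho\frac{P_v(\varrho)P_c(\varrho)}{P_e(\varrho)}.
$$

Here $P_v,P_c,P_e$ are the laws of the overlap table of two independent uniform colourings with prescribed counts of variable patterns, clause patterns and colours, respectively. Each is a linear image of a multivariate hypergeometric table and obeys a central limit theorem.

The normalized covariances are $1+T_v^{(2)}$, $1+T_c^{(2)}$ and $1$. They act on the tensor square of the space of centred functions of a colour. If $T_{jl}$ denotes conditional expectation between slots $j$ and $l$ of a node, then

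$$
T_v^{(2)}=\frac1{2d}\sum_{j\ne l}T_{jl}\otimes T_{jl},\qquad T_c^{(2)}=\frac1K\sum_{j\ne l}T_{jl}\otimes T_{jl},
$$

with the variable law in the first sum and the clause law in the second.

The laws $P_c$ and $P_e$ also obey local limit theorems on the same lattice. To check this for $P_c$, take two pairs of clause patterns whose sets of differing slots meet in exactly one slot. Exchanging partners changes the overlap table by any prescribed element of $\{\mathrm y-\mathrm c,\mathrm r-\mathrm c\}^{\otimes2}$. These elements generate all integer tables with zero margins.

The sum therefore converges to a Gaussian integral:

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\longrightarrow\det\big(1-T_v^{(2)}T_c^{(2)}\big)^{-1/2}.\tag{C4}
$$

**Short cycles.** We use Janson's small subgraph conditioning theorem [20] in the following form. Suppose a family of counts converges jointly to independent Poisson variables with means $m_\zeta$. Suppose that under the law biased by $Z$, it converges to independent Poisson variables with means $m_\zeta(1+\delta_\zeta)$, where $\delta_\zeta>-1$. If $\mathbb EZ^2/(\mathbb EZ)^2\to\exp\sum_\zeta m_\zeta\delta_\zeta^2<\infty$, then $Z/\mathbb EZ$ converges in law to an almost surely positive limit.

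Classify the cycles through $k$ clauses by the slots they use. The biased law is a uniform colour-preserving matching. In both models, the usual factorial moment calculation gives independent Poisson limits. Each rooted, oriented slot sequence contributes $(2dK)^{-k}/2k$ to the mean of its class.

The factor $1+\delta_\zeta$ is the trace of the product of the colour transition kernels around the cycle. It is positive because the cycle can be entirely cyan. Removing the constant eigenfunction leaves $\delta_\zeta$, so

$$
\sum_\zeta m_\zeta\delta_\zeta^2=\sum_{k\ge1}\frac1{2k}\operatorname{tr}\big(T_v^{(2)}T_c^{(2)}\big)^k.\tag{C5}
$$

A variable kernel moves to r with probability $\tilde O(\varepsilon)$ from every colour. A clause kernel started at y or c is within $\tilde O(\varepsilon)$ of $m$. Their composition therefore contracts total variation by a factor $\tilde O(\varepsilon)$, which gives $|\delta_\zeta|\le2\tilde O(\varepsilon)^k$.

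The trace in (C5) is thus at most $4\tilde O(\varepsilon)^k$. The series converges, and its sum is the logarithm of the right side of (C4). Janson's theorem applies, and $Z=e^{Ns^*+o(N)}$ with probability tending to one.

## Appendix D: Extension to satisfying assignments

The *residual formula* of an LEC solution consists of the clauses with no true literal, restricted to their stars. Each of its clauses has at least two variables. We show that its factor graph is subcritical under the law biased by $Z$.

By (B4) and (10),

$$
\beta d=(1+o(1))\frac{K\mu}{e^\mu-1}\ge(1-o(1))\log K .
$$

The number $t=\omega^d<1$ satisfies $t\le e^{-\beta d(1-t)}$, and hence $t\le e^{-\beta d/2}$. The fraction of stars is $1-\varphi=t/(t+2((1+\theta)^d-1))$. Consequently

$$
K\mu(1-\varphi)=O(\beta d\,t)=o(1).
$$

A fraction $\chi\le3(1-\varphi)$ of the cyan occurrences belong to stars. Explore the residual graph from a star in the colour-preserving matching. A clause is residual only if all its other cyan slots are matched to stars. The mean number of new stars reached is therefore at most

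$$
2d(K-1)\chi\,\frac{(p+\chi)^{K-2}}{1-\eta}=O\big(K\mu(1-\varphi)\big)=o(1).
$$

The exploration is subcritical, with bounded offspring. So, with probability tending to one as $N\to\infty$, every component has at most one cycle, and the components with a cycle contain $o(N)$ variables in total. Call an LEC solution with these two properties *good*.

The expected number of colourings counted by $Z$ that are not good is thus $o(\mathbb EZ)$. Since $Z/\mathbb EZ$ has a positive limit in law, there are $e^{Ns^*+o(N)}$ good solutions with probability tending to one.

Let $s$ be good. Any set of residual clauses, together with its variables, spans no more edges than vertices. It therefore contains at least as many variables as clauses. Hall's theorem assigns a distinct variable to each residual clause, so $s$ extends to a satisfying assignment $x$.

The frozen variables of $s$ support one another, so they remain frozen in $w(x)$. Any further frozen variable of $w(x)$ is supported by a residual clause whose other residual variables are also frozen. Following these supports gives an infinite non-backtracking walk, so the variable lies in a component with a cycle.

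Hence $w(x)$ differs from $s$ in $o(N)$ places, and each whitening arises from at most $e^{o(N)}$ good solutions. There are therefore $e^{Ns^*+o(N)}$ distinct whitenings. All these conclusions survive conditioning on the absence of repeated variables, which completes the proof of Theorem 3. ∎
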